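# Worst-case limits of aquatic control in an age-structured mosquito model: regulation may require a population collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies what a nonnegative aquatic control can guarantee in the logistic mosquito model of Bargo and Simporé, with a constant environment and vital rates depending on age only. Let $P_e$ be the least constant control that eliminates the population. For every $R>1$ and $\varepsilon\in(0,1)$, we construct a model, with reproduction number within $\varepsilon$ of $R$, that has the following property. Take as target the positive equilibrium of any constant control at most $(1-\varepsilon)P_e$. From an open set of initial states, every control that steers the population to this target, bounded or not, must first reduce the aquatic population to $\varepsilon$ times its target size. Under the cap $(1-\varepsilon)P_e$, no control succeeds and emergence pulses forever. Conversely, in every model of the class (reproduction number above one, emergence rate of bounded variation), any cap above $P_e$ allows asymptotic open-loop steering to the smallest positive equilibrium of a given control in $(0,P_e)$. The examples have a very short adult life and a rapidly oscillating emergence rate.

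## 1. Introduction

Larvicides, drainage and larvivorous fish reduce malaria transmission by acting on mosquitoes before they emerge. When elimination is out of reach, a natural aim is to hold emergence at a low, steady level. One expects this to require less effort than elimination.

For a population with one life stage, this expectation is correct. A mortality that is the same at all ages changes the size of the population but not its age profile, which converges on its own [5]. Global stabilization and tracking then hold with any control interval containing the nominal control in its interior [11, 15]. Related results cover self-competition, interacting species and substrate dynamics [2, 12, 13, 16].

Bargo and Simporé [1] carried this approach over to a mosquito model in which only the aquatic stage is controlled. They state global stability and global exponential tracking of emergence. However, the aquatic and adult stages suffer different mortalities, so the age profile no longer decouples. Competition can then synchronize cohorts, as is well known for uncontrolled semelparous populations [4, 7, 9]. The question is whether a control can undo this synchronization.

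This work shows that, in the worst case, it can do so only by almost eliminating the population. Our lower bound holds for all nonnegative controls, with no cap, and for reproduction numbers arbitrarily close to one. It uses only the two logistic terms of the model. Together with a converse, it identifies the elimination rate as the threshold for a cap that works in every model of the class (A1)–(A3) below. It also shows that the global conclusions of [1] need further hypotheses.

Obstructions to constrained control are known in other settings, such as reaction–diffusion equations [14] and equilibrium placement in subcritical branching populations [17]. We know of no earlier obstruction valid for all nonnegative controls in the present model. Three ideas are borrowed. Weak competition leads to a cyclic replicator equation, as in Diekmann and van Gils [9]. The cancellation behind our Lyapunov function is the one that gives the quadratic integral of the Bogoyavlensky–Itoh systems [3, 10]. The converse follows a path of equilibria slowly, as in Coron and Trélat [6].

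**Section 2** gives the model, and **Section 3** collects the tools. The results are stated in **Section 4**. **Section 5** treats well-posedness, **Section 6** contains the proofs, and **Section 7** lists what remains open.

## 2. Problem setting

Let $I,F,M$ be the densities of aquatic individuals, adult females and adult males, at age $a\in(0,A)$ and time $t\ge0$. We consider

$$
\begin{cases}
\partial_tI+\partial_aI+\mu_I(a)I=\big(\Gamma-c\,p(t)-P(t)\big)I,\qquad c=\Gamma\gamma/K,\\
\partial_tF+\partial_aF+\mu_F(a)F=-\gamma N(t)F,\\
\partial_tM+\partial_aM+\mu_M(a)M=-\gamma M\int_0^AM\,da,\\
I(0,t)=b(t),\qquad F(0,t)=r\,y(t),\qquad M(0,t)=(1-r)\,y(t),
\end{cases}\tag{2.1}
$$

where

$$
p=\int_0^AI\,da,\qquad N=\int_0^AF\,da,\qquad b=\int_0^A\beta F\,da,\qquad y=\int_0^AwI\,da .
$$

Thus $b$ is the rate of egg laying and $y$ is the emergence. Our hypotheses are as follows.

- **(A1)** $\Gamma,\gamma,K$ are positive constants and $0<r<1$.
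- **(A2)** Each $\mu_i=\mu_i(a)\ge0$ belongs to $L^1_{\rm loc}[0,A)$, and $\int_0^A\mu_i=\infty$.
- **(A3)** $\beta=\beta(a)$ and $w=w(a)$ are bounded, nonnegative and not a.e. zero, and $w$ has bounded variation.

This is a subclass of the model of [1], which also allows seasonal coefficients and density-dependent vital rates.

A *control* is a measurable, locally bounded function $P\ge0$. A statement about all controls therefore covers all feedback laws that generate such functions. Initial data are bounded and positive a.e. As in [1], we compare states through the logarithmic distance

$$
d\big((I,F,M),(\tilde I,\tilde F,\tilde M)\big)=\max\Big\{\big\|\ln (I/\tilde I)\big\|_\infty,\ \big\|\ln (F/\tilde F)\big\|_\infty,\ \big\|\ln (M/\tilde M)\big\|_\infty\Big\}.
$$

## 3. Preliminary

Put

$$
\pi_I(a)=e^{\Gamma a-\int_0^a\mu_I},\qquad \pi_F(a)=e^{-\int_0^a\mu_F},\qquad k_I=w\pi_I,\qquad k_F=r\beta\pi_F,
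$$

extended by zero outside $(0,A)$. Write $\hat k(\lambda)=\int_0^\infty k(a)e^{-\lambda a}da$ and $(k*Z)(t)=\int_0^\infty k(a)Z(t-a)\,da$. The reproduction number $R_0$ and the *elimination rate* $P_e$ are defined by

$$
R_0=\hat k_I(0)\,\hat k_F(0),\qquad \hat k_I(P_e)\,\hat k_F(0)=1 .
$$

Steady states are parametrized by their emergence $\bar y$. Define continuous functions $\zeta\ge0$, $\phi$, $\nu$, $\mathcal P$ of $\bar y\ge0$ by

$$
\zeta=\gamma r\bar y\,\hat\pi_F(\zeta),\qquad \phi=\hat k_F(\zeta),\qquad \phi\,\hat k_I(\nu)=1,\qquad \mathcal P=\nu-c\,\bar y\,\frac{\hat\pi_I(\nu)}{\hat k_I(\nu)}.\tag{3.1}
$$

The positive equilibria of a constant control $P^*$ correspond to the roots $y^*>0$ of $\mathcal P(y^*)=P^*$. They are

$$
I^*(a)=\phi(y^*)\,y^*\pi_I(a)e^{-\nu(y^*)a},\qquad F^*(a)=ry^*\pi_F(a)e^{-\zeta(y^*)a},
$$

with a similar formula for $M^*$. We write $p^*=\int I^*$. The function $\nu$ decreases from $P_e$ to $-\infty$, and $\mathcal P\le\nu$, with equality only at $0$. Hence a positive equilibrium exists exactly when $P^*<P_e$.

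The lower bound rests on a measure of concentration on the circle $\mathbb T=\mathbb R/\mathbb Z$. Fix $\ell=10^{-7}$. For a continuous probability density $v$ on $\mathbb T$, write $v[E]=\int_Ev$ and

$$
S(x)=\int_{x-\ell}^xv,\qquad D(x)=1-\int_{x-\ell}^{x+\ell}v,\qquad Q(v)=\int_{\mathbb T}Dv .
$$

Thus $Q$ is the probability that two independent samples of $v$ are more than $\ell$ apart.

**Lemma 3.1.**

1. *We have $\int Sv=\frac{1-Q}2$ and $\ 2\int D\big(S-\frac{1-Q}2\big)v=Q^2-\int D^2v$.*
2. *Some arc of length $2\ell$ has mass at least $1-Q$.*
3. *If $Q\le1/150$, then $\int D^2v\ge2Q^2$.*

The converse uses a Harnack inequality.

**Lemma 3.2.** *Let $k\ge0$ be bounded, not a.e. zero, and supported in $[0,L]$. Let $0<c_1\le c_2$ and $t_1>0$. There are constants $C,t_0$ such that every positive continuous $Z$ on $[0,\infty)$ with $c_1\,k*Z\le Z\le c_2\,k*Z$ on $[L,\infty)$ satisfies $Z(t')\le CZ(t)$ whenever $t,t'\ge t_0$ and $|t-t'|\le t_1$.*

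Both lemmas are proved in Appendix A. We also use the following case of a theorem of Deny [8].

**Deny's theorem.** *Let $k\ge0$ be integrable on $(0,\infty)$ and not a.e. zero. Every positive continuous solution of $Z=k*Z$ on $\mathbb R$ has the form $Z(t)=Ce^{\lambda t}$, where $\hat k(\lambda)=1$.*

## 4. Main results

**Theorem 4.1.** *Let $R>1$ and $0<\varepsilon<1$. There exist coefficients satisfying (A1)–(A3), and times $0<\delta<T$, with the following properties.*

**(i)** *We have $R_0>1$, $|R_0-R|<\varepsilon$ and $|P_e-(R-1)|<\varepsilon$. Every constant control in $[0,P_e)$ has exactly one positive equilibrium.*

**(ii)** *Let $0\le P^*\le(1-\varepsilon)P_e$, with equilibrium $(I^*,F^*,M^*)$. There is a $d$-ball $\mathcal O$ of radius $\ln2$, lying within distance $27$ of this equilibrium, such that for every initial state in $\mathcal O$ and every control, at least one of the following holds.*

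- **Collapse:** *$p(t)\le\varepsilon p^*$ at some time $t$.*
- **Permanent pulses:**

$$
\|I(\cdot,t)-I^*\|_{L^1}\ge\tfrac9{10}\big(p(t)+p^*\big)\quad(t\ge0),\qquad \min_{[t-\delta,t]}y\le\varepsilon\max_{[t-\delta,t]}y\quad(t\ge T).\tag{4.1}
$$

**(iii)** *If, in (ii), the control satisfies $P\le(1-\varepsilon)P_e$, then (4.1) holds.*

The $L^1$ distance in (4.1) can never exceed $p(t)+p^*$, so it stays close to its largest possible value. In particular, a control that makes $I$ converge to $I^*$, or makes $y$ converge to any positive limit, must cause the collapse.

The second result shows that a collapse is also enough.

**Theorem 4.2.** *Assume (A1)–(A3) and $0<P^*<P_e<P_{\max}$. Let $(I^*,F^*,M^*)$ be the positive equilibrium of $P^*$ with the least emergence $y^*$. For every initial state, there is a control with values in $[0,P_{\max}]$ such that $y(t)=y^*$ for all large $t$, and the state converges to $(I^*,F^*,M^*)$ in the distance $d$.*

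**Remark 4.3.** Fix $P^*/P_e\in(0,1)$ and a larger ratio $P_{\max}/P_e$. If $P_{\max}/P_e>1$, every model of the class with $R_0>1$ can be steered to its smallest positive equilibrium from every state. If $P_{\max}/P_e<1$, some models cannot, even with $R_0$ arbitrarily close to $1$. The threshold $P_{\max}=P_e$ is therefore sharp for the class. We do not decide the case of equality.

## 5. Well-posedness

**Proposition 5.1.** *Under (A1)–(A3), each control and initial state determine a unique solution of (2.1) along characteristics in $C([0,\infty);L^1)^3$. The functions $p,N,b,y$ are continuous and positive. For $t\ge a$,*

$$
I(a,t)=\pi_I(a)\,b(t-a)\,e^{-\int_{t-a}^t(P+cp)},\qquad F(a,t)=r\pi_F(a)\,y(t-a)\,e^{-\gamma\int_{t-a}^tN}.\tag{5.1}
$$

*Proof.* Formulas (5.1), with their analogues for $t<a$ and for $M$, define a contraction on a ball of nonnegative functions in $C([0,t];L^1)^3$ for small $t$. The total population grows at most at the exponential rate $\Gamma+\|\beta\|_\infty+\|w\|_\infty$, so the solution is global. At a first zero of $b$ or $y$, the densities would still be positive a.e., contradicting (A3). ∎

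## 6. Proof of the main results

### 6.1. Proof of Theorem 4.1

In our example, almost every daughter emerges close to an integer number of periods $\delta$ after her mother. The phase of emergence modulo $\delta$ is thus inherited. The aquatic control kills all phases at the same rate, whereas adult competition selects among them. We first show that this selection keeps the phases concentrated in a reduced equation. We then construct a model that follows this equation under every control that avoids collapse.

#### 6.1.1. A trapping region for the reduced equation

Let $J$ be a smooth even probability density on $\mathbb T$ supported in $[-h,h]$, and set

$$
W=\eta^2+(1-\eta^2)J,\qquad 0<\eta<1 .
$$

Let $0<p_-<p_+$, and let $p(t)$ be any continuous function with values in $[p_-,p_+]$. With convolution on $\mathbb T$, consider

$$
\partial_tv=Re^{-\sigma}\Big[W*\big(ve^{\sigma S}\big)-v\int_{\mathbb T}ve^{\sigma S}\Big],\qquad \sigma=\eta\,p(t).\tag{6.1}
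$$

The right side is locally Lipschitz on $C(\mathbb T)$. It is a positive multiple of $W*u-v$, where $u=ve^{\sigma S}/\int ve^{\sigma S}$, and $\eta^2\le W*u\le\|W\|_\infty$. Let $\mathcal D$ be the set of continuous probability densities $v\ge\eta^2$. Solutions starting in $\mathcal D$ are therefore global, remain in $\mathcal D$, and are bounded by $\max(\|v(0)\|_\infty,\|W\|_\infty)$.

**Proposition 6.1.** *Let $\eta$ be small enough in terms of $R,p_-,p_+$, and put $q=\eta^{1/3}$ and $T=2/(\eta^2p_-)$. There is $V_0$ such that the following holds for each $V\ge V_0$ and all sufficiently small $h$, uniformly in $p(\cdot)$. If $v(0)\in\mathcal D$, $\|v(0)\|_\infty\le V$ and $Q(v(0))\le1/200$, then*

$$
Q(v(t))\le\max\{Q(v(0)),q\}\ \text{ on }[0,T],\qquad Q(v(T))\le q,\qquad \|v(T)\|_\infty\le V/2 .
$$

*Proof.* Here $C$ and $O(\cdot)$ depend only on $R,p_-,p_+$. Write $u=(1+\sigma f)v$. By Lemma 3.1,

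$$
f=S-\tfrac12+\tfrac Q2+O(\eta),\qquad |f|\le2,\qquad |\partial_xf|\le2\|v\|_\infty .\tag{6.2}
$$

Change time by $ds=R\sigma e^{-\sigma}\big(\int ve^{\sigma S}\big)dt$. Then $t=T$ corresponds to a time $s_T$ with

$$
1/\eta\le s_T\le\bar s:=2Rp_+/(\eta p_-).
$$

With $m=\eta^2/\sigma=O(\eta)$, the equation becomes

$$
\partial_sv=\frac{W*u-v}{\sigma}=fv+m(1-u)+\frac{1-\eta^2}{\sigma}(J*u-u).\tag{6.3}
$$

Since $W*u\le(1+2\sigma)\|v\|_\infty$, Gronwall's lemma gives $\|v\|_\infty\le V':=Ve^{2\bar s}$ on $[0,s_T]$.

If $\psi$ has total variation at most $4$, then

$$
\Big|\int\psi\,(J*u-u)\Big|\le\|u\|_\infty\|J*\psi-\psi\|_{L^1}\le8hV'.
$$

We take $h$ so small that, for all such $\psi$,

$$
\Big|\int\psi\,\partial_sv-\int\psi fv-m\int\psi(1-u)\Big|\le\eta^4 .\tag{6.4}
$$

*Step 1: concentration.* We have $\partial_sQ=2\int D\,\partial_sv$. Apply (6.4) with $\psi=D$. By (6.2) and Lemma 3.1,

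$$
\partial_sQ=Q^2-\int D^2v+O(\eta)\le-Q^2+C\eta\qquad\text{when }Q\le1/150 .
$$

For $q\le Q\le1/150$ the right side is at most $-q^2/2$. Hence $Q\le\max\{Q(v(0)),q\}$ throughout, and $Q\le q$ for $s\ge s_*:=\eta^{-2/3}$. Since $s_*<s_T$, the first two assertions follow.

For the third, we show that the concentrated mass travels around the circle, so that $f$ is negative at each point most of the time. In Steps 2–4, all times belong to $[s_*,s_T]$.

*Step 2: position of the pulse.* Write $\int e^{2\pi ix}v=\rho\,e^{2\pi iX}$. By Lemma 3.1, some arc $[x_0-\ell,x_0+\ell]$ has mass at least $1-q$. For small $\eta$, this gives $\rho\ge1/2$ and $\operatorname{dist}(X,x_0)\le2\ell$. Choose a continuous real lift $X(s)$. Then

$$
v[\mathcal A_s]\ge1-q,\qquad \mathcal A_s=[X(s)-3\ell,\,X(s)+3\ell].
$$

Let $\psi(x)=\sin2\pi(x-X)$ and $G=\int|\psi|v$. Since $\int\psi v=0$, (6.2) and (6.4) give

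$$
2\pi\rho\,X'=\int\psi\,\partial_sv=\int\psi Sv+O(\eta).
$$

Outside a set of $v\otimes v$-measure $3q$, two points $x,z$ lie in $\mathcal A_s$ and within $\ell$ of each other. For such pairs, $z\in(x-\ell,x)$ is a.e. equivalent to $\psi(z)<\psi(x)$. Therefore

$$
\begin{aligned}
\int\psi Sv&=\frac12\iint\max\{\psi(x),\psi(z)\}\,v(x)v(z)+O(q)\\
&=\frac14\iint|\psi(x)-\psi(z)|\,v(x)v(z)+O(q).
\end{aligned}
$$

By Jensen's inequality, the last double integral is at least $G$. Thus

$$
X'\ge\frac G{8\pi}-Cq .\tag{6.5}
$$

*Step 3: the pulse is not too fast.* Put $\Lambda=\ln(1/\eta)$. Fix $s_0$, and let $E=\mathbb T\setminus\mathcal A_{s_0}$. Since $f\le1$, (6.4) gives $\partial_sv[E]\le v[E]+q$. Hence, for $0\le s-s_0\le\Lambda/4$,

$$
v[E]\le2qe^{\Lambda/4}=2\eta^{1/12}<1/2 .
$$

So $\mathcal A_s$ meets $\mathcal A_{s_0}$, and by continuity $|X(s)-X(s_0)|\le6\ell$. Repeating this $32$ times,

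$$
|X(s)-X(s_0)|\le192\,\ell\qquad(0\le s-s_0\le8\Lambda).\tag{6.6}
$$

*Step 4: the pulse is not too slow.* We claim that

$$
X(s_0+8\Lambda)-X(s_0)\ge\ell/10 .\tag{6.7}
$$

Suppose not, and put $X_0=X(s_0)$. Since $q\Lambda\to0$ as $\eta\to0$, (6.5) implies that on $[s_0,s_0+8\Lambda]$ we have $|X-X_0|\le\ell/8$ and $\int G\,ds\le\pi\ell$.

Let $E=[X_0+\ell/4,X_0+3\ell/4]$. For $x\in E$, the window $[x-\ell,x]$ contains $[X-\ell/8,X+\ell/8]$. On the rest of $\mathcal A_s$ we have $|\psi|\ge\ell/2$. Hence $S\ge1-q-2G/\ell$ on $E$. Since $v[E]\ge\eta^2\ell/2$, (6.2) and (6.4) give

$$
\partial_s\ln v[E]\ge\tfrac13-2G/\ell .
$$

At time $s_0+8\Lambda$ we obtain $\ln v[E]\ge\frac23\Lambda+\ln(\ell/2)-2\pi$. This is positive for small $\eta$, which is impossible.

*Step 5: every point loses on average.* Fix $x\in\mathbb T$. Cut $[s_*,s_T]$ into $n$ blocks of length $8\Lambda$ and a shorter remainder. Call a block *bad* if, at its start, $X$ is within $196\ell$ of $x+\mathbb Z$. On every other block, (6.6) shows that $[x-\ell,x]$ misses $\mathcal A_s$, so $S(x)\le q$.

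By (6.6), the starting positions meet at most $192\ell n+2$ of the intervals $[x+j-196\ell,\,x+j+196\ell]$, $j\in\mathbb Z$. By (6.7), each such interval contains at most $3921$ of them. As $\ell=10^{-7}$, there are at most $n/10+7842$ bad blocks.

Put $\Phi(x,s)=\int_0^sf(x,s')\,ds'$. By (6.2) and $s_T\ge1/\eta$, for small $\eta$,

$$
\Phi(x,s_T)\le-s_T/3+C(s_*+\Lambda)\le-1\qquad\text{for all }x.\tag{6.8}
$$

*Step 6: the maximum decreases.* Put $g=ve^{-\Phi}$, so that $u=g\,e^{\Phi}(1+\sigma f)$. By (6.2), the function $\Phi+\ln(1+\sigma f)$ has a Lipschitz constant $L$ in $x$ that is independent of $h$. Hence

$$
e^{-\Phi}(J*u-u)\le(1+\sigma f)\big(e^{Lh}\|g\|_\infty-g\big).
$$

With $\kappa=2/(\eta p_-)$, equation (6.3) yields

$$
\partial_sg+\kappa g\le e^{2\bar s}+\kappa e^{Lh}\|g\|_\infty .
$$

By Gronwall's lemma,

$$
\|g(s_T)\|_\infty\le\big(V+\bar se^{2\bar s}\big)\exp\big(\kappa\bar s(e^{Lh}-1)\big).
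$$

This is at most $1.2\,V$ if $V\ge V_0:=10\bar se^{2\bar s}$ and $h$ is small. By (6.8), $\|v(s_T)\|_\infty\le1.2\,V/e<V/2$. ∎

#### 6.1.2. Construction of the model

We choose the constants in the following order. First,

$$
B=10^{12}R^2,\qquad p_+=2B,\qquad p_-=\varepsilon^2(R-1)/2 .
$$

Next, take $\eta$ as in Proposition 6.1 and so small that

$$
\eta\le\frac{\varepsilon(R-1)}{8R^2},\qquad q\le\min\Big\{\frac1{400},\,\frac{\varepsilon p_-}{8p_+}\Big\}.\tag{6.9}
$$

This fixes $T$. Then take $V=\max\{V_0,2B/p_-\}$, and fix $h\le\ell/4$ and $J$ as in the proposition. The period $\delta\le\ell$ is chosen last. From now on, $C$ and $O(\cdot)$ may depend on all the earlier constants, but not on $\delta$, the control or the initial state.

Put $A=1/\delta$, $\tau=1-\ell$ and $\omega(a)=\mathbf 1_{\{a>A-1\}}/(A-a)$. The coefficients are

$$
\begin{gathered}
\Gamma=1,\qquad r=\tfrac12,\qquad \gamma=K=2\eta\delta^{-3},\qquad \mu_I=2+\omega,\qquad \mu_F=\mu_M=\delta^{-2}+\omega,\\
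w(a)=W(a/\delta+\tau),\qquad \beta(a)=1+2R\delta^{-2}e^{a/\delta^2}\mathbf 1_{[\tau\delta,\,\tau\delta+\delta^2]}(a).
\end{gathered}\tag{6.10}
$$

They satisfy (A1)–(A3), and $c=1$. With $\chi(a)=\min(1,A-a)$, we have

$$
\pi_I=e^{-a}\chi,\qquad \pi_F=e^{-a/\delta^2}\chi,\qquad k_F=\tfrac12\pi_F+R\delta^{-2}\mathbf 1_{[\tau\delta,\,\tau\delta+\delta^2]} .
$$

**Lemma 6.2.** *As $\delta\to0$, we have $R_0\to R$ and $P_e\to R-1$. For small $\delta$, Theorem 4.1(i) holds, and every positive equilibrium with $0\le P^*\le(1-\varepsilon)P_e$ satisfies*

$$
p_-\le\varepsilon p^*,\qquad I^*\le4R^2\pi_I,\qquad F^*\le R\,\pi_F .
$$

*Moreover, $I^*$ is decreasing.*

*Proof.* By (3.1), $\zeta\le\eta\bar y/\delta$. Hence $Re^{-\eta\bar y}\le\phi\le R+\delta^2$. The primitive of $w-1$ is bounded by $\delta$. An integration by parts then shows that $\hat k_I$, like $\hat\pi_I$, converges to $1/(1+\lambda)$ in $C^1[0,R]$. This gives the two limits, and also $H:=\hat\pi_I/\hat k_I\to1$ in $C^1[0,R]$.

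If $\mathcal P(\bar y)=\nu-\bar yH(\nu)\ge0$, then $0\le\nu\le P_e\le R$ and $\bar y\le2R$. On the interval of values $\bar y$ where $\nu\ge0$ and $\bar y\le2R$, we have

$$
\mathcal P'=\nu'\,\big(1-\bar yH'(\nu)\big)-H(\nu)<0 .
$$

This proves uniqueness. The upper bounds on $I^*,F^*$ and the monotonicity of $I^*$ follow from $y^*\le2R$ and $\nu\ge0$. Finally, $\nu(y^*)\ge Re^{-2\eta R}-1-o(1)$, so (6.9) gives

$$
p^*=\nu(y^*)-P^*\ge\varepsilon(R-1)-2\eta R^2-o(1)\ge\varepsilon(R-1)/2 .\qquad∎
$$

#### 6.1.3. Averaging, uniformly in the control

For a solution of (2.1) with the coefficients (6.10), define the phase density

$$
v(t,x)=\frac1{p(t)}\int_0^AW\Big(x-\frac{t-a}\delta+\tau\Big)I(a,t)\,da .\tag{6.11}
$$

It is an average of translates of $W$. Hence $v(t)\in\mathcal D$, $v\le\|W\|_\infty$ and $|\partial_xv|\le C$. Moreover,

$$
y(t)=p(t)\,v(t,t/\delta).\tag{6.12}
$$

**Lemma 6.3.** *Let $\delta$ be small. Suppose that $I_0\le B\pi_I$, $F_0\le B\pi_F$ and $p(0)\ge2p_-$.*

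1. *If $P\le(1-\varepsilon)P_e$, then $p>p_-$ at all times.*
2. *Let $P$ be any control for which $p>p_-$ at all times. Then $p<p_+$ and $|\partial_tv|\le C$. For every $t_0\ge0$, the solution $\tilde v$ of (6.1) with this function $p$ and with $\tilde v(t_0)=v(t_0)$ satisfies $\|v-\tilde v\|_\infty\le C\delta$ on $[t_0,t_0+T]$.*

*Proof. Step 1: rough bounds.* Let $\bar p(t)=\max_{[0,t]}p$. Along characteristics, $F\le\max\{B,\|W\|_\infty\bar p\}\,\pi_F$. Since $\int\beta\pi_F\le2R+1$, we get $b\le C(1+\bar p)$. Integrating the aquatic equation gives

$$
p'=b-(1+p+P)\,p-\int\omega I\,da.\tag{6.13}
$$

Thus $p'\le C(1+\bar p)-p^2$, and so $p\le C$. It follows that

$$
b,\,y,\,p'\le C,\qquad I\le C\pi_I,\qquad F\le C\pi_F,\qquad N\le C\delta^2,\qquad \int\omega(I+F)\,da\le C\delta .
$$

*Step 2: the control cancels.* Differentiate (6.11). The age-independent mortality $1+p+P$ cancels between the numerator and the denominator. As long as $p\ge p_-$, this leaves

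$$
\partial_tv(t,x)=\frac{b(t)}{p(t)}\Big[W\Big(x-\frac t\delta+\tau\Big)-v(t,x)\Big]+O(\delta).\tag{6.14}
$$

In particular, $|\partial_tv|\le C$.

*Step 3: the birth rate.* Let $t\ge2\delta$, with $p\ge p_-$ on $[0,t]$. Put

$$
\Delta(t)=\delta+\int_{t-2\delta}^t|p'| .
$$

By (6.12), $y(t')=p(t)\,v(t,t'/\delta)+O(\Delta(t))$ for $t'\in[t-2\delta,t]$.

Since $\gamma N^2=O(\delta)$, integrating the female equation gives $N'=y/2-\delta^{-2}N+O(\delta)$. Equivalently, $\gamma N=\frac\eta\delta\big(y-2N'+O(\delta)\big)$. As $N=O(\delta^2)$, we obtain

$$
\gamma\int_{t'-a}^{t'}N=\frac\eta\delta\int_{t'-a}^{t'}y+O(\delta)\qquad(0\le a\le\delta\le t').
$$

By (5.1) and (6.10),

$$
b(t')=N(t')+\frac R{\delta^2}\int_{\tau\delta}^{\tau\delta+\delta^2}y(t'-a)\,e^{-\gamma\int_{t'-a}^{t'}N}\,da .
$$

Put $z=t'/\delta-\tau$, and note that $\int_z^{z+\tau}v=1-S(z)$. Combining these formulas, for $t'\in[t-\delta,t]$,

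$$
b(t')=R\,p(t)\,v(t,z)\,e^{-\eta p(t)(1-S(t,z))}+O(\Delta(t)).\tag{6.15}
$$

As $t'$ runs through $[t-\delta,t]$, the point $z$ goes once around $\mathbb T$.

*Step 4: barriers for $p$.* Suppose that $P\le(1-\varepsilon)P_e$. Then $|p'|\le C$, so $\Delta=O(\delta)$. A first time $t$ with $p(t)=p_-$ would exceed $2\delta$. At that time, (6.13) and (6.15) would give

$$
0\ge\frac{p(t)-p(t-\delta)}\delta\ge p_-\big(Re^{-\eta p_-}-1-p_--(1-\varepsilon)P_e\big)-C\delta .
$$

By (6.9), the right side is positive for small $\delta$. This proves assertion 1.

Now let $P$ be any control with $p>p_-$. Since $p(0)\le B$ and $p'\le C$, a first time $t$ with $p(t)=p_+$ would exceed $2\delta$. The inequalities $p'\le C$ and $p(t)\ge p(t-2\delta)$ would force $\Delta(t)=O(\delta)$. Then

$$
0\le\frac{p(t)-p(t-\delta)}\delta\le Rp_+-p_+^2+C\delta<0,
$$

a contradiction. Hence $p<p_+$.

*Step 5: averaging.* Insert (6.15) into (6.14), and integrate over one period. Writing $\mathcal G(p,v)$ for the right side of (6.1), we find

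$$
\frac{v(t)-v(t-\delta)}\delta=\mathcal G\big(p(t),v(t)\big)+O(\Delta(t))\qquad(t\ge2\delta).\tag{6.16}
$$

Because $0<p\le C$ and $p'\le C$, the total variation of $p$ on any interval of length $T+1$ is at most $C$. This holds however large the control is. So the integral of $\Delta$ over an interval of length $T$ is $O(\delta)$.

Integrate (6.16), using $|\partial_tv|\le C$ on the left side and on $[0,2\delta]$. For $t_0\le t\le t_0+T$, uniformly in $x$,

$$
v(t)=v(t_0)+\int_{t_0}^t\mathcal G(p,v)\,dt'+O(\delta).
$$

Gronwall's lemma completes the proof. ∎

#### 6.1.4. End of the proof

Part (i) is contained in Lemma 6.2. For (ii), let

$$
\Omega=\{a\in(0,A):\ a/\delta\in[0,\ell/2]+\mathbb Z\},
$$

and put $\varphi=10^{11}$ on $\Omega$ and $\varphi=1$ elsewhere. Let $\mathcal O$ be the open ball of radius $\ln2$ centred at $(\varphi I^*,F^*,M^*)$. It lies within distance $\ln(2\cdot10^{11})<27$ of the equilibrium.

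Take an initial state in $\mathcal O$. Since $I^*$ is decreasing, $\int_\Omega I^*\ge\ell p^*/2$. Thus

$$
\int_\Omega I_0\ge2500\,p^*,\qquad \int_{(0,A)\setminus\Omega}I_0\le2p^* .
$$

By Lemma 6.2, the hypotheses of Lemma 6.3 hold. By (6.11), $v(0)$ gives mass at least $1-10^{-3}-\eta^2$ to an arc of length $\ell/2+2h\le\ell$. Hence $Q(v(0))\le2(10^{-3}+\eta^2)\le1/200$. Summing (6.11) over periods also gives

$$
\|v(0)\|_\infty\le\frac B{p_-}\,\frac\delta{1-e^{-\delta}}\le V .
$$

If $p$ ever reaches $p_-\le\varepsilon p^*$, the collapse occurs. By Lemma 6.3, it never reaches $p_-$ when $P\le(1-\varepsilon)P_e$. To prove both (ii) and (iii), it therefore suffices to derive (4.1) when $p>p_-$ at all times.

Take $\delta$ so small that the error in Lemma 6.3 is at most $\min\{q/4,V/2\}$. Note that $|Q(v)-Q(\tilde v)|\le2\|v-\tilde v\|_\infty$. Apply Proposition 6.1 and Lemma 6.3 on the successive intervals $[nT,(n+1)T]$. By induction,

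$$
\|v(nT)\|_\infty\le V,\qquad Q(v(nT))\le\tfrac32q\le\tfrac1{200}\qquad(n\ge1).
$$

Consequently $Q(v(t))\le1/100$ for $t\ge0$, and $Q(v(t))\le2q$ for $t\ge T$.

Fix $t\ge0$. By Lemma 3.1, some arc $E$ of length $2\ell$ has $v[E]\ge0.99$. The function

$$
\theta(a)=\int_EW\Big(x-\frac{t-a}\delta+\tau\Big)dx
$$

takes values in $[0,1]$, has period $\delta$, and has mean $2\ell$. We have $\int\theta I\ge0.99\,p(t)$. Since $I^*$ is decreasing, $\int\theta I^*\le2\ell\big(p^*+\delta I^*(0)\big)\le0.01\,p^*$. Therefore

$$
\|I(\cdot,t)-I^*\|_{L^1}\ge\int(2\theta-1)(I-I^*)\,da\ge0.98\,\big(p(t)+p^*\big).
$$

Finally, let $t\ge T$. Then $\max v(t)\ge1$, while Lemma 3.1 gives $\min v(t)\le2q/(1-2\ell)\le4q$. By (6.12), the bound $|\partial_tv|\le C$, and (6.9),

$$
\frac{\min_{[t-\delta,t]}y}{\max_{[t-\delta,t]}y}\le\frac{p_+(4q+C\delta)}{p_-(1-C\delta)}\le\varepsilon
$$

for small $\delta$. This proves (4.1). ∎

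### 6.2. Proof of Theorem 4.2

The control first lets the population decline until its age profile has settled. It then raises the emergence slowly to $y^*$.

*Step 1: decline.* Apply $P\equiv P_e$. The kernel $k=(k_Ie^{-P_e\,\cdot})*k_F$ is a bounded probability density on $[0,2A]$. By (5.1), for $t\ge2A$,

$$
y(t)=\iint k_I(a)e^{-P_ea}k_F(a')\,e^{-c\int_{t-a}^tp-\gamma\int_{t-a-a'}^{t-a}N}\,y(t-a-a')\,da\,da' .\tag{6.17}
$$

So $y\le k*y$, and $y$ is bounded. Then $N,b,p$ are bounded, and (6.17) gives $y\ge c_1\,k*y$ for some $c_1>0$. Thus Lemma 3.2 applies to $y$.

Suppose that $\bar y=\limsup y>0$, and take $t_j\to\infty$ with $y(t_j)\to\bar y$. By Lemma 3.2, $y$ is bounded below on $[t_j-3A,t_j]$, uniformly for large $j$. Hence $N\ge N_0>0$ on $[t_j-2A,t_j]$. Then (6.17) gives

$$
\bar y\le\bar y\,\hat k_I(P_e)\,\hat k_F(\gamma N_0)<\bar y,
$$

a contradiction. So $y,N,p\to0$, and $y=(1+o(1))\,k*y$.

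For any $t_j\to\infty$, the functions $y(t_j+\cdot)/y(t_j)$ are locally bounded above and below, and their convolutions with $k$ are locally equicontinuous. A subsequence therefore converges locally uniformly to a positive solution of $Z=k*Z$ with $Z(0)=1$. By Deny's theorem, $Z\equiv1$. We conclude that

$$
y(t+s)/y(t)\to1\quad\text{as }t\to\infty,\text{ locally uniformly in }s.\tag{6.18}
$$

*Step 2: prescribed recovery.* For a large integer $n$, we have $y(n)<y^*$. Put $y_n=y$ on $[0,n]$, and

$$
y_n(t)=\min\big\{y^*,\ y(n)e^{(t-n)/n}\big\}\qquad(t\ge n).
$$

Solve the adult equations with input $y_n$, and let $N_n,b_n$ be the resulting functions. Both $y_n$ and $N_n$ are bounded uniformly in $n$. By (5.1) and (6.18), $b_n/y_n$ lies between two positive constants independent of $n$.

Put $z_n(t)=\exp\int_0^t(P_e+cp)$ on $[0,n]$. Extend $Z_n=y_nz_n$ beyond $n$ by the linear Volterra equation

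$$
Z_n=k_I*\Big(\frac{b_n}{y_n}Z_n\Big),\tag{6.19}
$$

which already holds on $[A,n]$. The function $Z_n$ is positive. It is $C^1$ for $t>A$, because $k_I$ has bounded variation.

For $t\ge n$, using right derivatives, define

$$
I_n(a,t)=\pi_I(a)\,b_n(t-a)\frac{z_n(t-a)}{z_n(t)},\qquad P_n(t)=\frac{Z_n'}{Z_n}-\frac{y_n'}{y_n}-c\int_0^AI_n\,da .\tag{6.20}
$$

Set $P_n=P_e$ before time $n$. By (6.19), $\int wI_n=y_n$. We have thus built the solution of (2.1) with input $P_n$, and its emergence is $y_n$. It remains to check the bounds on $P_n$ and the convergence.

*Step 3: limits.* Consider sequences $t_j\ge n_j$ such that either $n_j\to\infty$, or $n_j$ is fixed and $t_j\to\infty$. Suppose that $y_{n_j}(t_j)\to\bar y\in[0,y^*]$. In both cases, by (6.18) and the definition of $y_n$,

$$
\frac{y_{n_j}(t_j+\cdot)}{y_{n_j}(t_j)}\to1\ \text{ locally uniformly},\qquad \frac{y_{n_j}'(t_j)}{y_{n_j}(t_j)}\to0 .
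$$

The functions $g_j(s)=\exp\big(\gamma\int_{t_j}^{t_j+s}N_{n_j}\big)$ have uniformly bounded logarithmic derivatives. By (5.1), they solve

$$
g_j'=\gamma r\,\pi_F*\big(y_{n_j}(t_j+\cdot)\,g_j\big).
$$

Along a subsequence they converge in $C^1_{\rm loc}$ to a positive nondecreasing $g$ with $g(0)=1$ and $g'=\gamma r\bar y\,\pi_F*g$.

With $k_0(a)=e^{-a}$, we have

$$
g=k_0*(g+g')=\big(k_0+\gamma r\bar y\,k_0*\pi_F\big)*g .
$$

By Deny's theorem $g$ is an exponential, and (3.1) identifies it as $e^{\zeta(\bar y)s}$. Therefore $\gamma N_{n_j}\to\zeta(\bar y)$ and $b_{n_j}/y_{n_j}\to\phi(\bar y)$, locally uniformly around $t_j$.

Next apply Lemma 3.2 to (6.19). The functions $Z_{n_j}(t_j+\cdot)/Z_{n_j}(t_j)$ have subsequential limits, which are positive and solve $Z=\phi(\bar y)\,k_I*Z$. By Deny's theorem, the only such limit is $e^{\nu(\bar y)s}$. The derivatives converge too, since differentiating (6.19) replaces $k_I$ by a finite measure. By (6.20) and (3.1),

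$$
P_{n_j}(t_j)\to\mathcal P(\bar y).\tag{6.21}
$$

*Step 4: conclusion.* Since $y^*$ is the least root of $\mathcal P=P^*$,

$$
\mathcal P([0,y^*])\subset[P^*,P_e]\subset(0,P_{\max}).
$$

If $P_n$ left $[0,P_{\max}]$ for infinitely many $n$, we would contradict (6.21) with $n_j\to\infty$. Fix an $n$ for which it does not.

Then $y_n(t)=y^*$ for large $t$. Step 3 with this fixed $n$, together with (5.1) and (6.20), shows that $I_n/I^*\to1$ and $F_n/F^*\to1$ uniformly in age. The argument for the females applies equally to the males. ∎

### Discussion on the control laws of Bargo and Simporé

The coefficients (6.10) satisfy hypotheses (H1)–(H3) of [1]. They also satisfy its kernel hypothesis (H6), because $\beta$ and $w$ are positive. Indeed, each integral in that hypothesis equals $1$ when its parameter $\kappa$ is zero, and has right derivative $-1$ there.

With constant coefficients, the stabilizing law [1, (4.2)] reduces to $P\equiv P^*$. By Theorem 4.1(iii), it need not make the equilibrium globally attractive, contrary to the conclusion of the proof of [1, Theorem 4.3].

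For tracking, take $y_d\equiv y^*$ and $0<P_{\min}<P^*<P_{\max}\le(1-\varepsilon)P_e$. The feedforward term of [1, Theorem 4.4] then equals $P^*$, and the hypotheses of that theorem hold once $\int I^*$ is small. This can be arranged by multiplying $\gamma$ by a large constant with $K$ fixed, which only rescales the densities. By (4.1), neither its saturated controller nor any other controller with values in $[P_{\min},P_{\max}]$ achieves tracking from $\mathcal O$.

Continuous initial data satisfying the boundary conditions fail as well. To obtain them, first run a solution from $\mathcal O$ with $P\equiv P^*$ for a time $2A$.

The step of [1] that does not carry over from one-stage models is its Lemma 3.2. There the profile equations are taken to be independent of the control and of the competition terms. Equation (6.1) shows that adult competition does act on the profile.

## 7. Conclusion and outlook

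Over the class (A1)–(A3), holding mosquitoes at a positive level can require as much control capacity as eliminating them. Even with unlimited capacity, it can require an arbitrarily deep collapse on the way. A cap above the elimination rate always suffices to reach the smallest positive equilibrium of a control in $(0,P_e)$ asymptotically.

These are worst-case statements. The coefficients (6.10) are not calibrated to any species, and the numerical constants are not optimized. It would be useful to find conditions on realistic life histories under which a smaller cap is enough. The case $P_{\max}=P_e$ is not treated here, nor is a feedback version of Theorem 4.2, whose control depends on the initial state.

## Appendix A

*Proof of Lemma 3.1.* Put $S_+(x)=S(x+\ell)$, so that $D=1-S-S_+$. Since $S'(x)=v(x)-v(x-\ell)$, a change of variables gives

$$
\int\big(S^j-S_+^j\big)v=\int S^jS'=0\qquad(j=1,2).
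$$

The case $j=1$ gives $\int Sv=(1-Q)/2$. The two cases together give $\int D(S-S_+)v=0$. Since $2S-(1-Q)=Q-D+(S-S_+)$, assertion 1 follows.

Some point $x_0$ satisfies $D(x_0)\le Q$, which is assertion 2.

For assertion 3, take $x_0=0$. By continuity, there is $a\in[-\ell,0]$ such that $[-\ell,a]$ and $[a+\ell,\ell]$ have the same mass $\alpha$. Interior points of these two arcs are more than $\ell$ apart, so $2\alpha^2\le Q$. The complement $E$ of $[a,a+\ell]$ therefore satisfies

$$
v[E]\le Q+\sqrt{2Q}\le1/8 .
$$

Of any two points more than $\ell$ apart, at least one lies in $E$. By the Cauchy–Schwarz inequality,

$$
Q^2\le\Big(2\int_EDv\Big)^2\le4\,v[E]\int D^2v\le\frac12\int D^2v .\qquad∎
$$

*Proof of Lemma 3.2.* The function $k*k$ is continuous, and it is positive on some interval. Hence some convolution power $k^{*j}$ is at least a constant $c_0>0$ on an interval $[L',L'+L]$ with $L'\ge t_1$. Iterating the lower inequality gives, for $t\ge(j+1)L$,

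$$
Z(t)\ge c_0c_1^j\int_{t-L'-L}^{t-L'}Z .
$$

The upper inequality and Gronwall's lemma bound $Z$ on $[t-L',t+t_1]$ by a constant times the same integral. ∎
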